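# Polyhedric Copies of Compact Convex Sets: Invariance, Choquet Simplices, and Applications

Claude

*Autonomous unpublished manuscript*

We ask to what extent the affine structure of a metrizable compact convex set determines whether it is polyhedric. To this end, we study its copies, that is, its affinely homeomorphic images in Hilbert spaces. We show that all copies are 2-polyhedric if and only if all continuous affine images of the set in the plane are polygons. In contrast, every metrizable Choquet simplex, including the Poulsen simplex, has a copy which is $n$-polyhedric for all $n$. For an infinite-dimensional simplex, any countable dense subset of the extreme points can be prescribed as the set of exposed points. Moreover, the metric projection onto this copy is locally piecewise affine outside of the copy. We also show that every metrizable compact convex set is affinely homeomorphic to a closed face of a compact polyhedric set.

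Keywords: Polyhedricity, Choquet simplex, Poulsen simplex, affine embedding, polyhedral Banach space, exposed face.

2020 Mathematics Subject Classification: 46A55, 52A07, 46B20, 49K40.

## 1. Introduction

Polyhedric sets were introduced by Mignot [14] and Haraux [7] in order to differentiate metric projections. The theory is surveyed and extended by Wachsmuth [17], who introduced $n$-polyhedricity and verified it for sets with bounds in vector lattices with strongly-weakly continuous lattice operations.

The definition of polyhedricity involves the closure operation and the dual of the surrounding space. This dependence matters. The order interval $\{-1\le\lambda\le1\}$ is polyhedric in $L^2(\Omega)$, but not in $H^{-1}(\Omega)$, see [17, Examples 4.21 and 4.23] and Christof and Wachsmuth [2]. In these works the surrounding space is given. We fix a metrizable compact convex set and let its embedding into a Hilbert space vary. Which sets are polyhedric in every embedding, and which sets can be made polyhedric by a suitable one? To our knowledge, these questions have not been considered.

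In Subsection 4.1 we answer the first question for $n$-polyhedricity with $n\ge2$. The sets in question are those whose planar images are polygons. For dual unit balls, this is the polyhedrality of the predual in the sense of Klee [11].

The natural test case for the second question is a Choquet simplex. The cone over a simplex is a lattice cone in its own linear hull, but this does not make the simplex polyhedric, see Example 3.3. A simplex can also look very different from a polytope: the extreme points of the Poulsen simplex [15] are dense. Nevertheless, our main result, Theorem 4.7, shows that every metrizable simplex has an embedding whose support function is, near each nonzero functional, a maximum of finitely many linear functions. This property is much stronger than polyhedricity. We characterize the sets admitting such an embedding in Subsection 4.2 and treat simplices in Subsection 4.3.

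Subsection 4.4 contains sets without any polyhedric embedding, and polyhedric sets with arbitrary closed faces. In Section 5 we give applications to variational inequalities and to cones of non-negative functions.

## 2. Notation

All spaces are real, and Hilbert spaces are identified with their duals. The unit vectors of $\ell^2$ are denoted by $e_j$. A *polytope* is the convex hull of a finite set, and a *polygon* is a polytope in $\mathbb R^2$.

For a closed, convex subset $L$ of a Banach space and $x\in L$, we write
$$\mathcal R_L(x):=\operatorname{cone}(L-x),\qquad \mathcal T_L(x):=\operatorname{cl}\mathcal R_L(x).$$
Polar cones and annihilators are denoted by $\circ$ and $\perp$. If $L$ is a compact subset of a Hilbert space, $\sigma_L(\mu):=\max_{x\in L}\langle\mu,x\rangle$ is its support function. For convex $L$ and $\mu\ne0$, the set of maximizers is the face *exposed* by $\mu$. It equals the subdifferential $\partial\sigma_L(\mu)$.

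Throughout, $K$ is a non-empty, metrizable, compact, convex subset of a Hausdorff locally convex space. Its set of extreme points is $\operatorname{ext}K$. By $A(K)$ we denote the separable Banach space of continuous affine functions on $K$ with the maximum norm. An *image* of $K$ in $\mathbb R^n$ is a set $\pi(K)$ with $\pi\in A(K)^n$.

We use two standard facts, see [1]. A subspace of $A(K)$ which contains the constants and separates points is dense. A closed face of $K$ is the closed convex hull of the extreme points of $K$ which it contains.

## 3. Definitions, examples and basic properties

### 3.1. Definitions

Following [17, Definition 4.3], a closed, convex set $L$ is *$n$-polyhedric* if
$$\mathcal T_L(x)\cap\bigcap_{i=1}^n\mu_i^\perp=\operatorname{cl}\Big(\mathcal R_L(x)\cap\bigcap_{i=1}^n\mu_i^\perp\Big)\tag{1}$$
for all $x\in L$ and all bounded functionals $\mu_1,\dots,\mu_n$. Polyhedricity is the case $n=1$, see [17, Lemma 4.1].

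**Definition 3.1.** A *copy* of $K$ is a set $\Phi(K)$, where $\Phi$ is a continuous, affine and injective map from $K$ into a Hilbert space.

If $\{f_j\}\subset A(K)$ separates points and $\sum_j\|f_j\|^2<\infty$, then $\Phi=(f_j)_{j\in\mathbb N}$ defines a copy in $\ell^2$. In particular, copies exist.

**Definition 3.2.**

(1) A compact, convex subset $L$ of a Hilbert space is *externally polyhedral* if for every $\mu\neq0$ there is a finite set $V\subset L$ with $\sigma_L=\sigma_V$ in a neighborhood of $\mu$.

(2) A map $\pi\in A(K)^n$ is *tight* if $\pi(K)$ has non-empty interior in $\mathbb R^n$ and there is a finite set $V\subset K$ with
$$\pi^{-1}\big(\partial\pi(K)\big)\subset\operatorname{conv}V.$$
We then say that $\pi$ is tight *with respect to $V$*.

The image of a tight map with $n\geq 1$ is the polytope $\operatorname{conv}\pi(V)$. The map into $\mathbb R^0$ is tight with respect to every finite set.

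### 3.2. Examples

The set $\overline{\operatorname{conv}}\{\pm e_j/j\}_{j\in\mathbb N}$ has the support function $\max_j|\mu_j|/j$, so it is externally polyhedral. The Hilbert cube $\{x\in\ell^2\mid |x_j|\le1/j\}$ is $n$-polyhedric for all $n$ by [17, Theorem 4.18]. It is not externally polyhedral, since it has infinite-dimensional exposed faces.

**Example 3.3.** Let $K$ be the simplex of probability measures on $[-1,1]$. Let $L=\Phi(K)$ with $\Phi(m)=(2^{-j}\int t^j\,\mathrm dm)_{j\in\mathbb N}$. Then $\Phi(\delta_0)=0$ and $2\Phi(\delta_t)/t\to e_1$ as $t\searrow0$. Hence, $e_1\in\mathcal T_L(0)\cap e_2^\perp$, whereas $\mathcal R_L(0)\cap e_2^\perp=\{0\}$. This copy is not polyhedric.

### 3.3. Basic properties

**Lemma 3.4.** *Let $L$ be a closed, convex subset of a Banach space. Suppose that every bounded linear map into a finite-dimensional space maps $L$ onto a polytope. Then $L$ is $n$-polyhedric for all $n$.*

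*Proof.* Let $v$ belong to the left-hand side of (1), and let $h$ belong to the polar cone of the right-hand side. Set $\pi=(\mu_1,\dots,\mu_n,h)$. The cone $\pi\mathcal R_L(x)=\mathcal R_{\pi L}(\pi x)$ is closed, so $\pi v=\pi r$ for some $r\in\mathcal R_L(x)$. All $\mu_i$ vanish at $r$. Thus, $\langle h,v\rangle=\langle h,r\rangle\le0$, and the bipolar theorem gives (1). □

**Lemma 3.5.** *Let $L\subset H$ be externally polyhedral. For every finite-dimensional subspace $E\subset H$ there is a finite set $V\subset L$ such that $\operatorname{conv}V$ contains all faces exposed by elements of $E\setminus\{0\}$. Moreover, $L$ is $n$-polyhedric for all $n$.*

*Proof.* If $\sigma_L=\sigma_V$ on an open set, then $\partial\sigma_L(\mu)\subset\operatorname{conv}V$ for all $\mu$ in this set. Finitely many such open sets cover the unit sphere of $E$, which gives the first assertion. It follows that $\sigma_L=\sigma_V$ on $E$. Hence, a linear map with components in $E$ maps $L$ and $\operatorname{conv}V$ onto the same set, and Lemma 3.4 applies. □

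## 4. Polyhedricity of copies

### 4.1. Sets for which every copy is 2-polyhedric

We need a variant of the selection of weak-$\star$ basic sequences by Johnson and Rosenthal [8].

**Lemma 4.1.** *Let $B$ be a separable Banach space and let $\{\zeta_k\}\subset B^\star$ be a weak-$\star$ null sequence with $\|\zeta_k\|\ge1$. Then there are a subsequence $\{\zeta_{k_i}\}$ and a dense sequence $\{g_j\}\subset B$ with $\zeta_{k_i}(g_j)=0$ for all $i\ge j$.*

*Proof.* We start with any dense sequence $\{g_j\}$ and modify it in steps. In step $i$, let $Z:=\bigcap_{l<i}\ker\zeta_{k_l}$ and let $P$ be a bounded projection onto $Z$. Since $I-P$ has finite rank, $\|\zeta_k\circ(I-P)\|\to0$. Hence, $\|\zeta_k|_Z\|\ge c:=1/(2\|P\|)$ for large $k$.

We choose such an index $k_i$, larger than the previous ones, with $|\zeta_{k_i}(g_j)|<c\,2^{-i}$ for the current vectors $g_1,\dots,g_i$. We change each of these vectors by an element of $Z$ of norm at most $2^{-i}$, such that $\zeta_{k_i}$ vanishes on it. This does not affect the values of $\zeta_{k_l}$ for $l<i$.

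Each $g_j$ converges, and its total change is at most $2^{1-j}$. Thus, the limits form a dense sequence with the required property. □

**Theorem 4.2.** *The following are equivalent.*

(1) *Every copy of $K$ is 2-polyhedric.*

(2) *Every copy of $K$ is $n$-polyhedric for all $n$.*

(3) *Every image of $K$ in $\mathbb R^2$ is a polygon.*

*Proof.* A compact, convex set in $\mathbb R^n$ whose planar projections are polygons is a polytope, see [10, Section 4]. Hence, (3) implies (2) by Lemma 3.4, and (2) clearly implies (1). It remains to construct a copy which is not 2-polyhedric if some image $Q=\pi(K)\subset\mathbb R^2$ is not a polygon.

*Step 1: A tangent direction in the plane.* There are extreme points $q_k\ne q$ of $Q$ with $q_k\to q$ and $t_k(q_k-q)\to e$, where $t_k:=|q_k-q|^{-1}$.

We claim that $e\notin\mathcal R_Q(q)$. Otherwise, the planar cone $\mathcal R_Q(q)$ agrees near $e$ with $\mathcal R_{Q'}(q)$ for some polygon $Q'$ with $q\in Q'\subset Q$. Then $q+2(q_k-q)\in Q'$ for large $k$, and $q_k$ is not extreme.

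Thus, $e$ is a boundary point of $\mathcal T_Q(q)$, and there is a nonzero $\mu\in\mathcal T_Q(q)^\circ$ orthogonal to $e$. We set $u:=\langle\mu,\pi-q\rangle$ and $h:=\langle e,\pi-q\rangle$, and we pick $x_k\in\pi^{-1}(q_k)$. Then
$$u\le0,\qquad h\le0\ \text{ on }\{u=0\},\qquad t_ku(x_k)\to0,\qquad t_kh(x_k)\to1.\tag{2}$$

*Step 2: Tangent directions of copies.* Let $\{z_i\}$ be dense in $F:=\{u=h=0\}=\pi^{-1}(q)$, and set $x:=\sum_i2^{-i}z_i\in F$. We define
$$B:=\{f\in A(K)\mid f(x)=0\},\quad B_F:=\{f\in A(K)\mid f|_F=0\},\quad N:=\{f\in B\mid f\le0\}.$$
The choice of $x$ gives $N\subset B_F$.

We consider copies $L=\Phi(K)$, where $\Phi=(f_j)$ with $f_j\in B$, $\sum_j\|f_j\|^2<\infty$, $f_1=u$ and $f_2=h$. Note that $\Phi(x)=0$. If $a\in\mathcal T_L(0)^\circ$, then $\sum_ja_jf_j\in N$. By the bipolar theorem,
$$\Phi\xi:=(\xi(f_j))_{j\in\mathbb N}\in\mathcal T_L(0)\qquad\text{for all }\xi\in B^\star\text{ with }\xi|_N\le0.\tag{3}$$
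Moreover, (2) yields
$$v_2\le0\qquad\text{for all }v\in\mathcal R_L(0)\cap e_1^\perp.\tag{4}$$

Let $\xi_k\in B^\star$ be a norm-preserving extension of the functional $f\mapsto t_kf(x_k)$ on $B_F$. Then $\xi_k|_N\le0$. By (2), we may assume that $r_k:=\|\xi_k\|$ is bounded away from zero. Along a subsequence, $\xi_k/r_k$ converges weak-$\star$ to some $\eta$. We have
$$\eta|_N\le0,\qquad\eta(u)=0,\qquad\eta(h)\ge0.$$

*Step 3: The case $\eta|_{B_F}\ne0$.* We choose a copy as above with $f_3\in B_F$ and $\eta(f_3)\ne0$. By (3), $\Phi\eta\in\mathcal T_L(0)\cap e_1^\perp$. If $\eta(h)>0$, then $L$ is not polyhedric by (4). If $\eta(h)=0$, then $\Phi\eta$ also belongs to $e_2^\perp$. Its third coordinate is nonzero, but this coordinate vanishes on $\mathcal R_L(0)\cap e_1^\perp\cap e_2^\perp$. In both cases, $L$ is not 2-polyhedric.

*Step 4: The case $\eta|_{B_F}=0$.* As in Veech's proof of Sobczyk's theorem, we subtract the limit. The sequence $\zeta_k:=\xi_k/r_k-\eta$ is weak-$\star$ null, and $r_k\zeta_k=\xi_k$ on $B_F$. In particular, $\|\zeta_k\|\ge1$. Let $k_i$ and $g_j$ be given by Lemma 4.1. We set $f_{j+2}:=w_jg_j$, where $w_j>0$ is so small that
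$$w_j\|g_j\|\le2^{-j}\qquad\text{and}\qquad w_j\sup_i|r_{k_i}\zeta_{k_i}(g_j)|\le2^{-j}.$$
The functions $g_j$ separate the points of $K$, so this defines a copy. The vectors $\Phi(r_{k_i}\zeta_{k_i})$ belong to $\mathcal T_L(0)$ by (3). They converge to $e_2$ by (2) and dominated convergence. In view of (4), $L$ is not polyhedric. □

The number 2 in condition (1) cannot be lowered. The set in [17, Example 4.24] is polyhedric and is not a polytope. Since it is finite-dimensional, all of its copies are polyhedric.

If $K$ is the dual unit ball of a separable Banach space $X$ with the weak-$\star$ topology, then $A(K)=\mathbb R\oplus X$. By polarity, condition (3) means that all two-dimensional subspaces of $X$ have polygonal unit balls. That is, $X$ is polyhedral in the sense of [11].

### 4.2. Sets with an externally polyhedral copy

Next, we construct copies from tight maps. Such maps control finite linear combinations of the coordinates, and the main point is to pass to infinite combinations.

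Suppose that $\{f_j\}\subset A(K)$ and that $\pi_n:=(f_1,\dots,f_n)$ is tight for every $n$. We set
$$Z_n:=\pi_n^{-1}\big(\partial\pi_n(K)\big),\qquad V_n:=Z_n\cap\operatorname{ext}K,\qquad E_n:=\operatorname{lin}\{f_1,\dots,f_n\}.$$
By tightness, $V_n$ is finite. Since $Z_n$ is a union of closed faces, we have $Z_n\subset\operatorname{conv}V_n$ and $\pi_n(K)=\operatorname{conv}\pi_n(V_n)$.

**Lemma 4.3.** *For every $n\in\mathbb N$ there are numbers $\delta_{n,j}>0$, $j>n$, with the following property. If $\max_{j\le n}|c_j|=1$ and $|c_j|\le\delta_{n,j}$ for $j>n$, then $u=\sum_jc_jf_j$ converges in $A(K)$, and all maximizers of $u$ belong to $Z_n$.*

*Proof.* Choose $m\ge n$ such that the space of restrictions $E_m|_{V_n}$ has maximal dimension. For $j>m$ we can write $f_j=p_j+q_j$ with $p_j\in E_m$ and $q_j=0$ on $V_n$.

Let $U$ be the set of all $v\in E_m$ whose maximizers belong to $Z_n$. A small perturbation of a linear function on the polytope $\pi_m(K)$ creates no new maximizers. Hence, $U$ is open in $E_m$. It contains the compact set
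$$\Sigma:=\Big\{\sum_{j\le n}c_jf_j\ \Big|\ \max_{j\le n}|c_j|=1\Big\}.$$
We fix a compact neighborhood $U_0\subset U$ of $\Sigma$ in $E_m$.

We claim that for each $j>m$ there is $\kappa_j>0$ with
$$|q_j(x)|\le\kappa_j\big(\max_Kv-v(x)\big)\qquad\text{for all }x\in K,\ v\in U_0.\tag{5}$$
Both sides depend on $x$ only through $\pi_j(x)$. The left-hand side is convex and the right-hand side is affine. Hence, it suffices to consider $x\in V_j$. If $x\in V_n$, the left-hand side vanishes. Otherwise, $x\notin Z_n$, so $\max_Kv-v(x)$ has a positive minimum over $v\in U_0$. Since $V_j$ is finite, (5) follows.

Now we choose the numbers $\delta_{n,j}$ so small that $\sum_{j>m}\delta_{n,j}\kappa_j\le1/2$ and that, for all admissible coefficients, the series
$$v:=\sum_{j\le m}c_jf_j+\sum_{j>m}c_jp_j$$
converges to an element of $U_0$. By (5), the series $u-v=\sum_{j>m}c_jq_j$ converges uniformly, and
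$$\tfrac12\big(\max_Kv-v\big)\le\max_Kv-u\le\tfrac32\big(\max_Kv-v\big).$$
Thus, $u$ and $v$ have the same maximizers. □

**Theorem 4.4.** *An infinite-dimensional set $K$ has an externally polyhedral copy if and only if there is a point-separating sequence $\{f_j\}\subset A(K)$ such that $(f_1,\dots,f_n)$ is tight for all $n$.*

*In this case, there are $w_j>0$ with $\sum_j w_j\|f_j\|<\infty$ such that $\Phi=(w_jf_j)_{j\in\mathbb N}$ defines such a copy. Each of its exposed faces has the form $\operatorname{conv}\Phi(W)$ with $W\subset V_n$ for some $n$.*

*Proof.* Let $L\subset H$ be an externally polyhedral copy. By Lemma 3.5, no nonzero functional is constant on $L$. Hence, $H$ is separable. The coordinates with respect to an orthonormal basis separate points, and they define tight maps by Lemma 3.5.

Conversely, let $\{f_j\}$ be given. We choose $w_j>0$ recursively such that
$$w_j\|f_j\|\le2^{-j}\qquad\text{and}\qquad2w_j\le w_n\delta_{n,j}\quad\text{for all }n<j,$$
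and we set $L:=\Phi(K)$. Let $a\in\ell^2\setminus\{0\}$, and choose $n$ such that $|a_n|$ is maximal. Every $b$ near $a$ satisfies $b_n\ne0$ and $|b_j|\le2|b_n|$ for all $j$. With $\gamma:=\max_{j\le n}|b_j|w_j>0$, we get
$$|b_j|w_j\le|b_n|w_n\delta_{n,j}\le\gamma\,\delta_{n,j}\qquad\text{for all }j>n.$$
Lemma 4.3 applies to $\gamma^{-1}\langle b,\Phi(\cdot)\rangle$. Its maximizers form a closed face contained in $Z_n$, so they form the convex hull of a subset of $V_n$. In particular, $\sigma_L=\sigma_{\Phi(V_n)}$ near $a$. □

### 4.3. Choquet simplices

We use the following standing assumption in this subsection.

**Assumption 4.5.** *$K$ is an infinite-dimensional metrizable Choquet simplex, and $D$ is a countable dense subset of $\operatorname{ext}K$.*

The simplex structure enters only through the separation theorem of Edwards [6], see also [1, Theorem II.3.10]. It states that if $\varphi\le\psi$ are real functions on $K$, with $\varphi$ convex and upper semicontinuous and $\psi$ concave and lower semicontinuous, then there is $f\in A(K)$ with $\varphi\le f\le\psi$.

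At finitely many extreme points $z$, we may in addition prescribe any values $f(z)\in[\varphi(z),\psi(z)]$. Indeed, raising $\varphi$ and lowering $\psi$ to these values preserves all assumptions.

The next lemma adds one coordinate to a tight map and leaves the previous coordinates unchanged. Its use of the separation theorem is in the spirit of Lazar's selection theorem [12].

**Lemma 4.6.** *Let $\pi\in A(K)^n$, $n\ge0$, be tight with respect to a finite set $W\subset D$. Let $\varepsilon>0$, and suppose that $g\in A(K)$ is not an affine function of $\pi$. Then there are $f\in A(K)$ and a finite set $V$ with $W\subset V\subset D$, such that $\|f-g\|\le\varepsilon$, $f=g$ on $V$, and $(\pi,f)$ is tight with respect to $V$.*

*Proof.* We set $P:=\pi(K)$ and $Q:=(\pi,g)(K)$. By the assumption on $g$, the set $Q$ has non-empty interior. We exhaust $D$ by increasing finite sets $W_k\supset W$ and put $Q_k:=(\pi,g)(\operatorname{conv}W_k)$. The union of these polytopes is convex and dense in $Q$, so it contains $\operatorname{int}Q$. After dropping finitely many indices, every $Q_k$ has non-empty interior.

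Each $Q_k$ projects onto $P$. Hence,
$$Q_k=\{(y,t)\mid y\in P,\ \alpha_k(y)\le t\le\beta_k(y)\},$$
where $\alpha_k$ is convex, $\beta_k$ is concave, both are continuous, and $\alpha_k<\beta_k$ on $\operatorname{int}P$.

The sets
$$O_k:=\{x\in K\mid\alpha_k(\pi(x))-\varepsilon<g(x)<\beta_k(\pi(x))+\varepsilon\}$$
are open and increasing. We show that they cover $K$. If $\pi(x)\in\partial P$, then $x\in\operatorname{conv}W\subset O_k$ by tightness. If $\pi(x)\in\operatorname{int}P$, the vertical line over $\pi(x)$ meets $\operatorname{int}Q$. Hence, there is $(\pi(x),t)\in\operatorname{int}Q$ with $|t-g(x)|<\varepsilon$. This point belongs to some $Q_k$, and then $x\in O_k$.

By compactness, $O_k=K$ for some $k$. We fix this index and define $V:=W_k$ and
$$\varphi:=\max(\alpha_k\circ\pi,\ g-\varepsilon),\qquad\psi:=\min(\beta_k\circ\pi,\ g+\varepsilon).$$
These functions are continuous, $\varphi$ is convex and $\psi$ is concave. Since $O_k=K$, we have $\varphi\le\psi$, with strict inequality on $\pi^{-1}(\operatorname{int}P)$. This preimage contains $\operatorname{ext}K\setminus V$. On $V$ we have $\varphi\le g\le\psi$.

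For each $z\in\operatorname{ext}K\setminus V$, the separation theorem provides $f_z\in A(K)$ with
$$\varphi\le f_z\le\psi,\qquad f_z=g\ \text{ on }V,\qquad\varphi(z)<f_z(z)<\psi(z).$$
The strict inequalities hold in a neighborhood of $z$. By the Lindelöf property, the neighborhoods of a sequence $\{z_i\}$ cover $\operatorname{ext}K\setminus V$. The function $f:=\sum_i2^{-i}f_{z_i}$ satisfies $f=g$ on $V$ and $\varphi\le f\le\psi$, with strict inequalities on $\operatorname{ext}K\setminus V$.

It follows that $\|f-g\|\le\varepsilon$ and $(\pi,f)(K)=Q_k$. Moreover, all extreme points outside of $V$ are mapped into $\operatorname{int}Q_k$. The preimage of a proper face of $Q_k$ is therefore a closed face of $K$ whose extreme points belong to $V$. Thus, it is contained in $\operatorname{conv}V$. □

We can now prove the main result.

**Theorem 4.7.** *Let Assumption 4.5 be satisfied. Then $K$ has an externally polyhedral copy $\Phi(K)\subset\ell^2$ whose exposed faces are precisely the sets $\operatorname{conv}\Phi(W)$, where $W\subset D$ is finite and non-empty. In particular, this copy is $n$-polyhedric for all $n$, and its set of exposed points is $\Phi(D)$.*

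*Proof.* Let $W\subset D$ be finite and non-empty. For each $z\in\operatorname{ext}K\setminus W$, the separation theorem gives a function in $A(K)$ with values in $[-1,0]$ which vanishes on $W$ and equals $-1$ at $z$. Summing countably many of these functions as above, we obtain $g_W\in A(K)$ whose set of maximizers is $\operatorname{conv}W$.

Let $\{g_k\}$ be a dense sequence in $A(K)$ which contains all functions $g_W$. We start with the map $\pi$ into $\mathbb R^0$. In step $k$, we do nothing if $g_k$ is an affine function of the current map $\pi$. Otherwise, we append the coordinate $f$ given by Lemma 4.6 for $g=g_k$ and $\varepsilon=1/k$. If $g_k=g_W$, we enlarge the finite set beforehand, so that the resulting set $V$ contains $W$.

The coordinates obtained in this way span, together with the constants, a dense subspace of $A(K)$. Hence, there are infinitely many of them, and they separate points. Every initial segment is tight with respect to a subset of $D$, so $V_n\subset D$. Theorem 4.4 gives an externally polyhedral copy whose exposed faces have the asserted form.

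It remains to check that every $W$ occurs. If $g_W$ was skipped, it is a finite linear combination of the coordinates plus a constant, and it exposes $\operatorname{conv}\Phi(W)$. Otherwise, let $f$ be the coordinate appended for $g_W$. By tightness, its maximizers belong to $\operatorname{conv}V$, where $f=g_W$. Since $W\subset V$, they form the set $\operatorname{conv}W$.

The assertion on $n$-polyhedricity is Lemma 3.5. □

Finite-dimensional simplices are polytopes, so every metrizable simplex has an externally polyhedral copy. For the Poulsen simplex we obtain a compact polyhedric set with a countable dense set of exposed points. At each of them, the normal cone has non-empty interior.

The hypothesis of Lemma 3.4 is preserved by bounded linear maps, and $\ell^2$ injects into every infinite-dimensional Banach space. Hence, every such space contains an affinely homeomorphic image of $K$ which is $n$-polyhedric for all $n$.

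We compare Theorem 4.7 with the closest earlier results.

1. The results [7, Corollary 2] and [17, Theorem 4.18] require the surrounding space to be a vector lattice with strongly-weakly continuous lattice operations. Theorem 4.7 uses only the order structure of the set itself, at the price of choosing the embedding.
2. Lazar and Lindenstrauss [13] represent each metrizable simplex as an inverse limit of finite-dimensional simplices. This yields polytopes for finitely many coordinates. It does not give tightness, which is what controls the other functionals in Lemma 4.3.
3. Polyhedral norms on dense subspaces are constructed by renorming in [3], and [4] gives polyhedral normed spaces with non-polyhedral completions. In our setting the norm of $A(K)$ is fixed, and the dense subspace has to be the range of an operator on $\ell^2$.

### 4.4. Counterexamples

First, we show that polyhedric copies need not exist. We call $x\in K$ a *vertex* if the functions in $A(K)$ which are maximal at $x$ separate the points of $K$.

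**Lemma 4.8.** *If $K$ has a polyhedric copy, then $K$ is the closed convex hull of its vertices.*

*Proof.* The copy $L$ is the closed convex hull of its exposed points [9]. If $\mu$ exposes the point $x$, then $\mathcal R_L(x)\cap\mu^\perp=\{0\}$, and polyhedricity gives $\mathcal T_L(x)\cap\mu^\perp=\{0\}$. A vector orthogonal to $\mathcal T_L(x)^\circ$ belongs to this intersection. Hence, $\mathcal T_L(x)^\circ$ separates points. □

**Example 4.9.** The unit ball of $\ell^2$ with the weak topology has no vertices. Thus, none of its copies is polyhedric.

This obstruction disappears after an arbitrarily small deformation. The following argument uses the decreasing dilations known from polyhedral renorming, cf. [5].

**Example 4.10.** Let $K\subset\ell^2$ be infinite-dimensional. We translate $K$ such that $0=\sum_i2^{-i}z_i$ for a dense sequence $\{z_i\}\subset K$, and we replace $\ell^2$ by the closed linear hull of $K$. The coordinate maps $\pi_n$ then satisfy $0\in\operatorname{int}\pi_n(K)$. Given a strictly decreasing sequence $\lambda_n\searrow1$, we choose finite sets $W_n\subset K$ with
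$$\lambda_{n+1}\pi_n(K)\subset\operatorname{int}\operatorname{conv}\pi_n(\lambda_nW_n),$$
and we set $K':=\overline{\operatorname{conv}}\bigcup_n\lambda_nW_n$. By compactness, $K\subset K'\subset\lambda_1K$.

The set $K'$ lies in the convex hull of $\lambda_{n+1}K$ and the finite set $\bigcup_{j\le n}\lambda_jW_j$. Since $\pi_n$ maps $\lambda_{n+1}K$ into $\operatorname{int}\pi_n(K')$, it is tight on $K'$. By Theorem 4.4, $K'$ has an externally polyhedral copy.

Finally, we consider faces. A polyhedric set $L\subset\mathbb R^d$ has only countably many extreme points. Indeed, let $x$ be extreme and let $\mu$ lie in the relative interior of $\mathcal T_L(x)^\circ$. Then $\mathcal T_L(x)\cap\mu^\perp$ is the orthogonal complement of $\mathcal T_L(x)^\circ$. The convex cone $\mathcal R_L(x)\cap\mu^\perp$ is dense in this subspace and hence equal to it. As $x$ is extreme, the subspace is trivial. Thus, the normal cones at the extreme points have non-empty, pairwise disjoint interiors.

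In particular, a disc is never a face of a finite-dimensional polyhedric set. In infinite dimensions there is no restriction at all.

**Example 4.11.** *Every metrizable compact convex set $C$ is affinely homeomorphic to a closed face of an externally polyhedral set.*

We may assume $C\subset\ell^2$, and we identify $C$ with $C\times\{0\}\subset\ell^2\times\ell^2$. Let $\{c_k\}\subset C$ be a sequence all of whose tails are dense. We set
$$v_k:=(c_k,e_k/k),\qquad K:=\overline{\operatorname{conv}}\big(C\cup\{v_k\}_{k\in\mathbb N}\big),\qquad s_k(c,y):=k\,y_k.$$
The set $C\cup\{v_k\}_{k\in\mathbb N}$ is compact. Hence, $K$ is compact, and its extreme points belong to this set by Milman's theorem. On $K$ we have $s_k\ge0$ and $\sum_ks_k\le1$, and $C=\bigcap_k\{s_k=0\}$ is a closed face.

Let $Y\subset A(K)$ be spanned by the functions $s_k$ and the continuous affine functions of the first component. This subspace is dense. Suppose that $\pi\in Y^n$ satisfies
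$$\pi(C)\subset\operatorname{int}\pi(K).\tag{6}$$
Then $\pi$ is tight, because $\pi(v_k)=\pi(c_k)$ for all but finitely many $k$.

Given $g\in Y$ and $\varepsilon>0$, we construct $f\in Y$ with $\|f-g\|\le\varepsilon$ such that $(\pi,f)$ satisfies (6). Choose $k_0$ with $(\pi,g)(v_k)=(\pi,g)(c_k)$ for $k>k_0$. Put $G:=(\pi,g)(C)$, and let $Q$ be the convex hull of the two sets $G\pm(0,\varepsilon)$ and the points $(\pi,g)(v_k)$, $k\le k_0$. A functional supporting $Q$ at a point of $G$ vanishes on $(0,1)$. It therefore supports $\pi(K)$ at a point of $\pi(C)$, and it is zero by (6). Hence, $G\subset\operatorname{int}Q$.

We take disjoint finite sets $I^+,I^-$ of indices larger than $k_0$, such that both families $\{c_k\}_{k\in I^\pm}$ are $\delta$-dense in $C$. We set
$$f:=g+\varepsilon\sum_{k\in I^+}s_k-\varepsilon\sum_{k\in I^-}s_k.$$
As $\delta\to0$, the sets $(\pi,f)(K)$ converge to $Q$ in the Hausdorff distance. For small $\delta$, they contain the compact set $G=(\pi,f)(C)$ in their interior, as required.

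We start with $n=0$ and apply this step along a dense sequence in $Y$, with $\varepsilon\to0$. Theorem 4.4 then gives an externally polyhedral copy of $K$.

### 4.5. Summary

Table 4.1 collects the different types of behavior.

| $K$ | some copy is polyhedric | every copy is 2-polyhedric |
|---|---|---|
| dual ball of a separable polyhedral space | yes | yes |
| the set from [17, Example 4.24] | yes | no |
| metrizable Choquet simplex | yes | not in general |
| unit ball of $\ell^2$, weak topology | no | no |

Table 4.1: Polyhedricity of copies.

## 5. Applications

### 5.1. Variational inequalities

Let $L\subset H$ be compact and convex, and let $G\colon H\to H$ be bounded, linear and coercive. For $\ell\in H$, we denote by $y(\ell)\in L$ the unique solution of
$$\langle Gy-\ell,v-y\rangle\ge0\qquad\forall v\in L.\tag{7}$$
The map $y(\cdot)$ is Lipschitz continuous. If $L$ is polyhedric, it is directionally differentiable, see [17, Theorem 5.2]. For the copies constructed above, more is true.

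**Corollary 5.1.** *Let $L$ be externally polyhedral and $\ell\notin G(L)$. Near $\ell$, the map $y(\cdot)$ coincides with the solution map of the variational inequality over a fixed polytope contained in $L$. In particular, the metric projection onto $L$ is locally piecewise affine on $H\setminus L$.*

*Proof.* Problem (7) is equivalent to $y\in\partial\sigma_L(\ell-Gy)$. Since $\ell-Gy(\ell)\ne0$, we have $\sigma_L=\sigma_V$ near this point for a finite set $V\subset L$. By continuity, $y(\ell')\in\partial\sigma_V(\ell'-Gy(\ell'))$ for $\ell'$ near $\ell$. This is the variational inequality over $\operatorname{conv}V$. For the last assertion, take $G=I$. □

### 5.2. Cones of non-negative functions

Constraint qualifications for pointwise constraints often require a space of continuous functions. Imposing continuity through higher smoothness can destroy polyhedricity, as happens in $H_0^2(\Omega)$, see [16]. For the non-negative cone, continuity and polyhedricity are nevertheless compatible on every compact metric space.

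**Corollary 5.2.** *Let $M$ be an infinite compact metric space and let $D\subset M$ be countable and dense. There is a Hilbert space $X$, compactly and densely embedded in $C(M)$ and containing the constants, with the following properties.*

(1) *Every non-constant $u\in X$ has only finitely many global maximizers and minimizers, and all of them belong to $D$.*

(2) *The cone $X_+$ of non-negative functions has non-empty interior, and $\mathcal R_{X_+}(u)=\mathcal T_{X_+}(u)$ for all $u\in X_+$. In particular, $X_+$ is $n$-polyhedric for all $n$.*

*Proof.* We apply Theorem 4.7 to the simplex $K$ of probability measures on $M$, for which $A(K)=C(M)$ and $\operatorname{ext}K=M$. Let $\Phi=(w_jf_j)$ and $L=\Phi(K)$. The operator
$$\mathbb R\times\ell^2\to C(M),\qquad(c,a)\mapsto c+\sum_ja_jw_jf_j,$$
is compact and has dense range. For $a\ne0$, the maximizers and minimizers of this function form finite subsets of $D$. Hence, the operator is injective, and its range $X$ with the induced norm satisfies (1).

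The cone $X_+$ corresponds to $\{(c,a)\mid c\ge\sigma_L(-a)\}$. Near a point with $a\ne0$, it is described by finitely many linear inequalities. The points $(c,0)$ with $c>0$ are interior, and the radial cone at the origin is $X_+$ itself. In all cases the radial cone is closed. □

For instance, $C([0,1]^d)$ contains a densely embedded Hilbert space in which every non-constant function attains its maximum only at finitely many points, all with rational coordinates.

## 6. Conclusions

For metrizable compact convex sets, 2-polyhedricity in every Hilbert space embedding is equivalent to the polygonality of all planar images. Polyhedricity in a suitable embedding is much less restrictive. It holds for every metrizable Choquet simplex, and it imposes no condition on an individual closed face. Theorem 4.4 characterizes the infinite-dimensional sets with an externally polyhedral copy. We have not characterized the larger class of sets with a polyhedric copy, for which Lemma 4.8 gives a necessary condition.
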